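# OPTIMAL RATES OF APPROXIMATION FOR TRIPLE AND MULTIPLE HIERARCHICAL VARIATIONAL INEQUALITIES UNDER ERROR BOUNDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast a hierarchical variational inequality with three or more levels can be solved by evaluating its operators. The lowest level is the fixed point problem of a nonexpansive mapping $T$ on a Hilbert space, the $m\ge1$ intermediate operators are inverse-strongly monotone, and the top operator is strongly monotone and Lipschitzian. The levels below the top satisfy local error bounds of known orders $q_0\ge2$ and $q_1,\dots,q_m>1$. Put $Q=q_0q_1\cdots q_m$. In a separable space of infinite dimension, the optimal order of the error after $n$ rounds of evaluations is $n^{-1/(2(Q-1))}$, and a hybrid steepest-descent iteration attains it. If $I-T$ is a gradient, the optimal order is $n^{-1/(Q-1)}$. The lower bounds cover randomized and parallel methods, and for each method they hold, with probability arbitrarily close to one, on a single problem for all $n$. For the triple hierarchical problem with linear error bounds, the optimal order is $n^{-1/6}$, even when $T$ is a nonexpansive retraction.

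**Key Words and Phrases:** Triple hierarchical variational inequalities, hybrid steepest-descent method, nonexpansive mappings, error bounds, optimal rates of convergence, lower complexity bounds.

**2020 Mathematics Subject Classification:** 49J40, 47H09, 47H05, 47J25, 65K15, 68Q25.

## 1. Introduction and formulations

Throughout, $H$ is a real Hilbert space and $\mathrm{Fix}(T)$ is the fixed point set of $T:H\to H$. For a nonempty closed convex set $K$, we write $d(x,K)$ for the distance to $K$ and $P_K$ for the metric projection, and we put
$$\mathrm{VI}(K,A):=\{x\in K:\langle Ax,y-x\rangle\ge0,\ \forall y\in K\}.$$
An operator $A$ is $\alpha$-inverse-strongly monotone if $\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2$ for all $x,y$. It is $\eta$-strongly monotone if $\langle Ax-Ay,x-y\rangle\ge\eta\|x-y\|^2$ for all $x,y$.

Yamada's hybrid steepest-descent method [17] solves a strongly monotone variational inequality over $\mathrm{Fix}(T)$ by using values of $T$ in place of $P_{\mathrm{Fix}(T)}$. Iiduka [9, 10] inserted an intermediate level and obtained the triple hierarchical variational inequality (THVI). It is the case $m=1$ of the following problem.

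**Problem 1.1.** *Let $m\ge1$, and suppose that*

- (A1) *$T:H\to H$ is nonexpansive;*
- (A2) *$A_1,\dots,A_m:H\to H$ are $1$-inverse-strongly monotone;*
- (A3) *$A_{m+1}:H\to H$ is $\eta$-strongly monotone and $1$-Lipschitzian, $0<\eta\le1$;*
- (A4) *the sets $S_0:=\mathrm{Fix}(T)$ and $S_j:=\mathrm{VI}(S_{j-1},A_j)$, $1\le j\le m$, are nonempty.*

*Find the unique point $x^*$ of $\mathrm{VI}(S_m,A_{m+1})$.*

The constants $1$ are a normalization, since multiplying $A_j$ by a positive number does not change any solution set.

Ceng, Ansari, Petruşel and Yao [5, Theorem 3.1] proved strong convergence for the THVI of a scheme that adds viscosity and Mann steps to Iiduka's iteration. They assume bounded iterates and the error bound
$$\|x-Tx\|\ge r\,d(x,\mathrm{Fix}(T)),\qquad\forall x\in H.\tag{1.1}$$
Their theorem gives no rate. We ask how fast such schemes can converge, and whether some other use of the same operators could be faster.

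Condition (1.1) alone guarantees no polynomial rate (Corollary 4.2), so we impose an error bound at every level below the top. Fix $q=(q_0,\dots,q_m)$ with $q_0\ge2$ and $q_1,\dots,q_m>1$. Let $\mathbb B$ be the closed unit ball centered at $x^*$; other radii are obtained by rescaling. We assume that, for some $r>0$,
$$\|x-Tx\|\ge r\,d(x,S_0)^{q_0-1},\qquad\forall x\in\mathbb B,\tag{E$_0$}$$
$$\langle A_jx,x-x^*\rangle\ge r\,d(x,S_j)^{q_j},\qquad\forall x\in S_{j-1}\cap\mathbb B,\quad 1\le j\le m.\tag{E$_j$}$$
For $q_0=2$, condition (E$_0$) is the local form of (1.1). The analogous linear error bound at level $j$ gives (E$_j$) with $q_j=2$, and Hölderian growth of an objective function gives (E$_j$) with the same exponent (Proposition 2.2).

Let $\mathcal P=\mathcal P(q,r,\eta,D)$ be the class of instances of Problem 1.1 that satisfy these error bounds, together with $\|x^*\|\le D$ and $\|A_jx^*\|\le D$ for $1\le j\le m+1$. Let $\mathcal P_\nabla$ be the subclass in which $I-T$ is the gradient of a differentiable function. This holds, for example, when $T$ is a metric projection or a proximity operator. The operators $A_j$ need not be gradients in either class.

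A *method* works in rounds. In each round it evaluates the operators at finitely many points of its choice, and after round $n$ it returns an approximation $\hat x_n$ (Definition 2.1). Our main result is the following.

**Theorem 1.1.** *Let $Q:=q_0q_1\cdots q_m$, and put*
$$\nu:=\frac1{2(Q-1)}\ \text{ for the class }\mathcal P,\qquad \nu:=\frac1{Q-1}\ \text{ for the class }\mathcal P_\nabla .$$
*For each of the two classes the following assertions hold.*

(a) *There are a deterministic method, depending only on $q$ and $\eta$, and a constant $C=C(q,r,\eta,D)$ such that $\|\hat x_n-x^*\|\le Cn^{-\nu}$ for every problem in the class and every $n\ge1$.*

(b) *There are $r_0,c>0$, depending only on $q$, with the following property. Let $H$ be separable and of infinite dimension, $r\le r_0$ and $D\ge2$. For every method, possibly randomized, and every $\varepsilon\in(0,1)$, the class contains a problem on which, with probability at least $1-\varepsilon$,*
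$$\|\hat x_n-x^*\|\ge c\,n^{-\nu}\qquad\text{for all }n\ge1.$$

For $k=m+2$ levels with linear error bounds we have $Q=2^{k-1}$. The optimal order in $\mathcal P$ is then $n^{-1/(2^k-2)}$, which is $n^{-1/6}$ for three levels and $n^{-1/14}$ for four. For three levels it is attained by Iiduka's iteration with suitable step sizes. Thus no viscosity, Mann, inertial or other modification can improve the exponent on this class.

The closest earlier result is due to Shafiei, Kungurtsev and Marecek. In the corrected version of [15], they obtain the upper bound $O(n^{-1/6})$, under error bounds, for the distance to the limit of a three-level proximal-gradient scheme in Euclidean space. For two levels, rates under growth or sharpness conditions appear in [2, 6, 14]. In particular, Chen, Shi, Jiang and Wang [6] use accelerated penalty methods under a Hölderian error bound. Zhang, Chen, Xu and Zhang [18] prove lower bounds for two-level minimization without error bounds. To our knowledge, no matching lower bound valid for all methods was known for three or more levels with error bounds. Part (b) is the main contribution of this paper.

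Several ingredients come from earlier work. Weights of different orders for different levels appear in Cabot [3]. The inner loop of Algorithm 3.2 is a variant of the scheme of Chen, Lan and Ouyang [7], which builds on Nesterov's acceleration [13]. Lower bounds that reveal one direction at a time go back to Nemirovsky and Yudin [12]. Their smoothing by infimal convolution is used in [8], and versions for randomized methods are developed in [4, 16]. Successive reflections in half-spaces are the relaxation method of Motzkin and Schoenberg [11]. The new element is a convex set whose nested faces satisfy all the prescribed error bounds, and onto which these reflections give almost no information about the solution.

Section 2 contains the basic estimate. Parts (a) and (b) of Theorem 1.1 are proved in Sections 3 and 4, respectively.

## 2. Preliminaries

**Definition 2.1.** In round $n=1,2,\dots$, a *method* chooses finitely many points of $H$, receives the values of $T,A_1,\dots,A_{m+1}$ at these points, and returns a point $\hat x_n\in H$. For the class $\mathcal P_\nabla$ it may also receive the values of a function $f$ with $\nabla f=I-T$. In a *deterministic* method, all choices are arbitrary functions of the answers received so far. In a *randomized* method, they are measurable functions of these answers and of a random seed.

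We use the following standard facts.

**Proposition 2.1.** [1] *Let $K\subset H$ be nonempty, closed and convex.*

(a) *If $T$ is nonexpansive, then $I-T$ is monotone and $\mathrm{Fix}(T)$ is closed and convex.*

(b) *If $A:H\to H$ is monotone and Lipschitzian, then $\mathrm{VI}(K,A)$ is closed and convex. It is a singleton if $A$ is also strongly monotone.*

(c) *The mappings $P_K$ and $2P_K-I$ are nonexpansive.*

(d) *Let $F$ be proper, convex and lower semicontinuous. The minimum $f(z):=\min_y\{F(y)+\frac12\|y-z\|^2\}$ is attained at a unique point $\mathrm{prox}_Fz$. The mapping $\mathrm{prox}_F$ is nonexpansive, its fixed points are the minimizers of $F$, and*
$$\nabla f(z)=z-\mathrm{prox}_Fz\in\partial F(\mathrm{prox}_Fz).$$

The next proposition relates (E$_j$) to more familiar conditions.

**Proposition 2.2.** *Consider Problem 1.1, and let $1\le j\le m$.*

(a) *Suppose that*
$$\|x-P_{S_{j-1}}(x-A_jx)\|\ge r'\,d(x,S_j),\qquad\forall x\in S_{j-1}\cap\mathbb B.\tag{2.1}$$
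*Then* (E$_j$) *holds with $q_j=2$ and $r=(r')^2/2$.*

(b) *If $A_j=\nabla f_j$ and $f_j(x)-f_j(x^*)\ge r\,d(x,S_j)^{q_j}$ on $S_{j-1}\cap\mathbb B$, then* (E$_j$) *holds.*

*Proof.* (a) Let $y=P_{S_{j-1}}(x-A_jx)$. The projection inequality and $\langle A_jx^*,y-x^*\rangle\ge0$ give
$$\|x-y\|^2\le\langle A_jx,x-y\rangle\le\langle A_jx-A_jx^*,x-y\rangle+\langle A_jx^*,x-x^*\rangle.$$
Hence, by (A2),
$$\tfrac12\|x-y\|^2\le\tfrac12\|A_jx-A_jx^*\|^2+\langle A_jx^*,x-x^*\rangle\le\langle A_jx,x-x^*\rangle.$$

(b) This follows from the gradient inequality for the convex function $f_j$. □

Put
$$Q_j:=q_jq_{j+1}\cdots q_m\quad(0\le j\le m),\qquad Q_{m+1}:=1.$$
Then $Q=Q_0>Q_1>\dots>Q_{m+1}$ and $Q\ge2Q_1>2$. For $\delta>0$ define
$$\lambda_j(\delta):=\delta^{Q-Q_j}\quad(1\le j\le m+1),\qquad G_\delta:=\sum_{j=1}^{m+1}\lambda_j(\delta)A_j.$$
For $\delta\le1$ we have
$$\delta^{Q-1}=\lambda_{m+1}(\delta)\le\dots\le\lambda_1(\delta)\le\delta^{Q/2}.\tag{2.2}$$

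In this section and the next, the problem belongs to $\mathcal P$. The letter $C$ denotes positive constants that depend only on $q,r,\eta,D$ and may change from line to line.

**Lemma 2.1.** *For every $L>0$ there is $C_L$, depending only on $L,q,r,\eta,D$, with the following property. If $0<\delta\le1$, $x\in\mathbb B$ and $\|x-Tx\|\le L\lambda_1(\delta)$, then*
$$\langle G_\delta x,x-x^*\rangle\ge\eta\,\delta^{Q-1}\|x-x^*\|^2-C_L\delta^Q.$$

*Proof.* Write $d(x,S_j)=u_j\delta^{Q_{j+1}}$ for $0\le j\le m$. Since $\lambda_1(\delta)=\delta^{Q_1(q_0-1)}$, condition (E$_0$) gives $u_0\le(L/r)^{1/(q_0-1)}$.

Let $1\le j\le m$. The function
$$v\mapsto\langle A_jv,v-x^*\rangle-r\,d(v,S_j)^{q_j}$$
is $C$-Lipschitzian on $\mathbb B$. By (E$_j$) it is nonnegative at $P_{S_{j-1}}x$, which lies in $\mathbb B$ because $x^*\in S_{j-1}$. Therefore
$$\langle A_jx,x-x^*\rangle\ge r\,d(x,S_j)^{q_j}-C\,d(x,S_{j-1})=\delta^{Q_j}\big(ru_j^{q_j}-Cu_{j-1}\big).$$
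At the top level, strong monotonicity and $\langle A_{m+1}x^*,P_{S_m}x-x^*\rangle\ge0$ give
$$\langle A_{m+1}x,x-x^*\rangle\ge\eta\|x-x^*\|^2-D\,\delta u_m.$$
Multiplying these inequalities by the weights $\lambda_j(\delta)$ and adding, we obtain
$$\langle G_\delta x,x-x^*\rangle\ge\eta\delta^{Q-1}\|x-x^*\|^2+\delta^Q\Big[\sum_{j=1}^m\big(ru_j^{q_j}-Cu_j\big)-Cu_0\Big].$$
Each function $u\mapsto ru^{q_j}-Cu$ is bounded below on $[0,\infty)$, since $q_j>1$. □

**Lemma 2.2.** *For $0<\delta\le1$, the unique zero $\bar z_\delta$ of $I-T+G_\delta$ satisfies $\|\bar z_\delta-x^*\|^2\le C\delta$.*

*Proof.* The operator $I-T+G_\delta$ is Lipschitzian and $\eta\delta^{Q-1}$-strongly monotone. Let $z$ solve its variational inequality on $\mathbb B$. Then
$$z-Tz+G_\delta z+\beta(z-x^*)=0,$$
where $\beta\ge0$, and $\beta=0$ unless $\|z-x^*\|=1$. Since $\langle z-Tz,z-x^*\rangle\ge0$, we get
$$\langle G_\delta z,z-x^*\rangle+\beta\|z-x^*\|^2\le0.$$
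Thus $\beta\le\|G_\delta z\|\le C\lambda_1(\delta)$, and so $\|z-Tz\|\le C\lambda_1(\delta)$. Lemma 2.1 now yields $\|z-x^*\|^2\le C\delta$.

If $C\delta<1$, then $\beta=0$ and $z=\bar z_\delta$. The remaining values of $\delta$ are bounded away from zero, and for them the assertion follows from $\|\bar z_\delta-x^*\|\le\|G_\delta x^*\|/(\eta\delta^{Q-1})$. □

## 3. Iterative methods attaining the optimal rates

We begin with a general nonexpansive mapping.

**Algorithm 3.1.**

Step 0. For $n\ge1$ put
$$\alpha_n:=\frac4{\eta n},\qquad\delta_n:=\alpha_n^{1/(Q-1)},\qquad\lambda_{j,n}:=\lambda_j(\delta_n).$$
Set $x_1:=0$ and $n:=1$.

Step 1. Compute
$$y_n:=T\Big(x_n-\sum_{j=1}^m\lambda_{j,n}A_jx_n\Big),\qquad x_{n+1}:=y_n-\alpha_nA_{m+1}y_n.$$
Increase $n$ by one and repeat Step 1.

**Theorem 3.1.** *For every problem in $\mathcal P$, Algorithm 3.1 satisfies*
$$\|x_n-x^*\|\le C\,n^{-1/(2(Q-1))},\qquad\forall n\ge1.$$

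*Proof.* Write the iteration as $x_{n+1}=\Phi_nx_n$, and put $\ell_n:=\lambda_{1,n}$. Note that $\lambda_{m+1,n}=\alpha_n$. Each of the sequences $\delta_n$ and $\lambda_{j,n}$ is a constant multiple of $n^{-s}$ for some $s\in(0,1]$. We proceed in four steps.

(I) *Estimates for $\Phi_n$.* Let $N\ge8$ be so large that $\alpha_N\le\eta$ and $m\ell_N\le2$. We shall enlarge $N$ in Step (III); the constants in Steps (I)–(III) do not depend on it.

Let $n\ge N$. The mapping $I-\sum_{j\le m}\lambda_{j,n}A_j$ is a convex combination of $I$ and the nonexpansive mappings $I-2A_j$. The Lipschitz constant of $I-\alpha_nA_{m+1}$ is at most
$$(1-2\eta\alpha_n+\alpha_n^2)^{1/2}\le1-\eta\alpha_n/2=1-2/n.$$
Hence $\Phi_n$ is $(1-2/n)$-Lipschitzian. By (2.2) and $0\le\lambda_{j,n-1}-\lambda_{j,n}\le\lambda_{j,n}/(n-1)$, we also have, for $x\in\mathbb B$,
$$\|\Phi_nx-Tx\|\le C\ell_n\quad(n\ge N),\qquad\|\Phi_nx-\Phi_{n-1}x\|\le C\ell_n/n\quad(n>N).\tag{3.1}$$

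(II) *The residual along an auxiliary orbit.* Define $z_N:=x^*$ and $z_{n+1}:=\Phi_nz_n$ for $n\ge N$. Suppose that $z_N,\dots,z_n\in\mathbb B$, and put $\Delta_k:=\|z_{k+1}-z_k\|$. By (3.1),
$$\Delta_N\le C\ell_N,\qquad\Delta_k\le(1-2/k)\Delta_{k-1}+C\ell_k/k\quad(N<k\le n).$$
Since $(1-2/k)\ell_{k-1}\le(1-1/k)\ell_k$, induction gives $\Delta_n\le C\ell_n$. Using (3.1) again, we obtain
$$\|z_n-Tz_n\|\le C\ell_n.\tag{3.2}$$

(III) *The error along the auxiliary orbit.* Under the same supposition, let $u:=z_n-\sum_{j\le m}\lambda_{j,n}A_jz_n$ and $y:=Tu$. Then $\|y-x^*\|\le\|u-x^*\|$, and (3.2) gives $\|y-z_n\|\le C\ell_n$. Consequently,
$$\begin{aligned}
\|z_{n+1}-x^*\|^2&\le\|u-x^*\|^2-2\alpha_n\langle A_{m+1}y,y-x^*\rangle+C\alpha_n^2\\
&\le\|z_n-x^*\|^2-2\langle G_{\delta_n}z_n,z_n-x^*\rangle+C\ell_n^2.
\end{aligned}$$
We apply Lemma 2.1 and use $\ell_n^2\le\delta_n^Q=\alpha_n\delta_n$. This gives a constant $C_1$, independent of $N$, such that
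$$\|z_{n+1}-x^*\|^2\le(1-8/n)\|z_n-x^*\|^2+C_1\delta_n/n.$$
Now fix $N$ so that also $C_1\delta_N\le1$. Since $(1-7/n)\delta_n\le\delta_{n+1}$, induction shows that
$$\|z_n-x^*\|^2\le C_1\delta_n\le1,\qquad\forall n\ge N.$$
In particular, the auxiliary orbit never leaves $\mathbb B$.

(IV) *Comparison of the two orbits.* The index $N$ depends only on $q,r,\eta,D$, so $\|x_n-x^*\|\le C$ for $n\le N$. For $n>N$, Step (I) gives
$$\|x_n-z_n\|\le\|x_N-x^*\|\prod_{k=N}^{n-1}(1-2/k)\le C(N/n)^2.$$
Together with Step (III), this proves the theorem. □

**Remark 3.1.** For $m=1$, Algorithm 3.1 is Iiduka's iteration, that is, [5, Algorithm 3.1] with $\beta_n=\gamma_n=0$. For $q_0=q_1=2$ its step sizes are $\alpha_n=4/(\eta n)$ and $\lambda_{1,n}=\alpha_n^{2/3}$. Boundedness of the iterates is a conclusion of Theorem 3.1, although the error bounds are only local.

We turn to the case in which $I-T$ is a gradient.

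**Algorithm 3.2.**

Step 0. Set $x^0:=0$ and $s:=0$.

Step 1. Put $\delta:=4^{-s}$, $\mu:=\eta\delta^{Q-1}$ and $M:=(m+1)\lambda_1(\delta)/\eta$. Let $N$ be the least positive integer with $\mu N^2\ge81(4+MN)$, and put $\Lambda:=4+MN$.

Step 2. Set $w_1=z_1:=x^s$. For $k=1,\dots,N$, with $\theta_k:=2/(k+1)$, compute
$$\begin{aligned}
y_k&:=(1-\theta_k)w_k+\theta_kz_k,\\
z_{k+1}&:=z_k-\frac k\Lambda\,(y_k-Ty_k+G_\delta z_k),\\
w_{k+1}&:=(1-\theta_k)w_k+\theta_kz_{k+1}.
\end{aligned}$$
Set $x^{s+1}:=w_{N+1}$, increase $s$ by one and return to Step 1.

Each inner step is one round. The output $\hat x_n$ is the last point $x^s$ available after $n$ rounds.

**Theorem 3.2.** *For every problem in $\mathcal P_\nabla$, Algorithm 3.2 satisfies*
$$\|\hat x_n-x^*\|\le C\,n^{-1/(Q-1)},\qquad\forall n\ge1.$$

*Proof.* Let $I-T=\nabla f$. Then $f$ is convex and $\nabla f$ is $2$-Lipschitzian.

(I) *One inner step.* Fix a stage $s$ and write $G=G_\delta$. Every $A_j$ is $\eta$-inverse-strongly monotone. By the Cauchy–Schwarz inequality and (2.2), $G$ is therefore $1/M$-inverse-strongly monotone. With $\Delta:=\|z_{k+1}-z_k\|$, it follows for every $u\in H$ that
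$$\langle Gz_k-Gu,z_{k+1}-u\rangle\ge\frac1M\|Gz_k-Gu\|^2-\|Gz_k-Gu\|\Delta\ge-\frac M4\Delta^2.$$
Since $w_{k+1}-y_k=\theta_k(z_{k+1}-z_k)$, smoothness and convexity of $f$ give
$$f(w_{k+1})\le(1-\theta_k)f(w_k)+\theta_k\big[f(u)+\langle\nabla f(y_k),z_{k+1}-u\rangle\big]+\theta_k^2\Delta^2.$$
Moreover,
$$\langle\nabla f(y_k)+Gz_k,z_{k+1}-u\rangle=\frac\Lambda{2k}\big(\|z_k-u\|^2-\|z_{k+1}-u\|^2-\Delta^2\big),$$
and $\Lambda/(2k)\ge\theta_k+M/4$ for $k\le N$. Put $\Gamma(w):=f(w)-f(u)+\langle Gu,w-u\rangle$. The three displays combine to
$$k(k+1)\Gamma(w_{k+1})\le(k-1)k\,\Gamma(w_k)+\Lambda\big(\|z_k-u\|^2-\|z_{k+1}-u\|^2\big).$$

(II) *One stage.* Summing over $k$, we obtain
$$\Gamma(x^{s+1})\le\frac\Lambda{N^2}\|x^s-u\|^2\le\frac\mu{81}\|x^s-u\|^2.$$
Choose $u=(x^{s+1}+\bar z_\delta)/2$. By convexity of $f$ and strong monotonicity,
$$\Gamma(x^{s+1})\ge\langle\nabla f(u)+Gu,u-\bar z_\delta\rangle\ge\frac\mu4\|x^{s+1}-\bar z_\delta\|^2.$$
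Hence
$$\|x^{s+1}-\bar z_\delta\|\le\tfrac29\|x^s-\bar z_\delta\|+\tfrac19\|x^{s+1}-\bar z_\delta\|,$$
that is, $\|x^{s+1}-\bar z_\delta\|\le\frac14\|x^s-\bar z_\delta\|$. Lemma 2.2 gives $\|x^{s+1}-x^*\|\le\frac14\|x^s-x^*\|+C2^{-s}$. Therefore $\|x^s-x^*\|\le C2^{-s}$ for all $s$.

(III) *Counting the rounds.* Since $Q_1\le Q/2$, the length of stage $s$ satisfies
$$N\le C\big(\mu^{-1/2}+M/\mu\big)\le C\big(\delta^{-(Q-1)/2}+\delta^{1-Q_1}\big)\le C2^{s(Q-1)}.$$
If stage $s$ is the first unfinished stage after $n$ rounds, then $\hat x_n=x^s$ and $n\le C2^{s(Q-1)}$. The assertion follows. □

An iteration of Algorithm 3.1 takes three rounds. Thus Theorems 3.1 and 3.2 prove Theorem 1.1(a).

## 4. Lower bounds for arbitrary methods

In this section the constants $C,c>0$ depend only on $q$. We construct one model problem for each class, and then place it in $H$ in a position that depends on the method.

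Let
$$\kappa:=Q\ \text{ for }\mathcal P,\qquad\kappa:=(Q+1)/2\ \text{ for }\mathcal P_\nabla.$$
From now on $\delta_i$ denotes the sequence defined, along with $b_i$ and $\tau_i$, by
$$\delta_1:=8^{-1/(\kappa-1)},\qquad b_i:=\delta_i^{\kappa/2},\qquad\delta_{i+1}:=\delta_i-4b_i^2,\qquad\tau_i:=\frac{b_i^3}{2\delta_i}.$$
By induction, $b_i^2\le\delta_i/8$ and $\delta_i/2\le\delta_{i+1}<\delta_i<1$. The recursion forces $\delta_i\to0$. The mean value theorem gives $\delta_{i+1}^{1-\kappa}-\delta_i^{1-\kappa}\le4(\kappa-1)2^\kappa$. Hence
$$\sum_{i>n}b_i^2=\frac{\delta_{n+1}}4\ge c\,n^{-1/(\kappa-1)}\quad(n\ge1),\qquad\tau_i\le\frac{b_i}2.\tag{4.1}$$

The model space is $X:=\ell^2\times\mathbb R^{m+1}$. Its points are written $z=(\xi,t)$, and $e_j$ is the unit vector of the coordinate $t_j$. Put $z^*:=(b,0)$, where $b=(b_i)$. For $i\ge1$ define
$$h_i(z):=\delta_i+\sum_{l<i}b_l(b_l-\xi_l)-\sum_{j=1}^{m+1}\delta_i^{1-Q_j}t_j,\qquad g_i(z):=h_i(z)-\delta_i\min\{\xi_i/b_i,\,1\},$$
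and let
$$K:=\{z:\ \xi_i\ge-b_i\ \forall i,\ \ t_1,\dots,t_m\ge0\},\qquad S:=\{z\in K:\ g_i(z)\le0\ \forall i\}.$$
The coordinate $t_{m+1}$ is unrestricted in $K$. Each $g_i$ is continuous, convex and nonincreasing in every coordinate, and $g_i(z^*)=0$. So $S$ is a closed convex set containing $z^*$.

For $z\in K$ we have
$$h_{i+1}(z)\le h_i(z)-2b_i^2,\qquad|g_i(z)-h_i(z)|\le\delta_i.\tag{4.2}$$
To see the first inequality, note that $\delta_{i+1}-\delta_i=-4b_i^2$ and $b_i(b_i-\xi_i)\le2b_i^2$. The weights $\delta_i^{1-Q_j}$ increase with $i$ for $j\le m$, and equal $1$ for $j=m+1$. The definition of $\tau_i$ also gives
$$g_i(z)\le h_i(z)+b_i^2/2\qquad\text{whenever }|\xi_i|\le\tau_i.\tag{4.3}$$

The set $S$ will be the fixed point set. The upper levels will force $t=0$ and $\xi=b$. However, a very small positive value of $t_1$ makes all the late constraints inactive, and this will hide the late coordinates of $b$. Every error bound will come from the following lemma.

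**Lemma 4.1.** *Let $1\le j\le m+1$, $Q_j\le p\le Q$, $s\ge0$ and $z\in K$. Suppose that $g_i(z)\le s\,\delta_i^{1-p}$ for all $i$. Then $z+s'e_j\in S$ for some $s'$ with*
$$0\le s'\le C\big(s+s^{Q_j/p}\big).$$

*Proof.* Since $g_i(z+s'e_j)=g_i(z)-s'\delta_i^{1-Q_j}$, it suffices to show that
$$g_i(z)\le C\big(s+s^{Q_j/p}\big)\delta_i^{1-Q_j},\qquad\forall i.$$
We may assume $s>0$. Put $\sigma:=s^{1/p}$, and let $k$ be the first index with $\delta_k<\sigma$. For $i<k$,
$$g_i(z)\le\delta_i(\sigma/\delta_i)^p\le\sigma^{Q_j}\delta_i^{1-Q_j}.$$
For $i\ge k$, (4.2) gives $g_i(z)\le g_k(z)+2\delta_k$. If $k>1$, then $\delta_k\ge\sigma/2$, and so
$$g_i(z)\le(2^{p-1}+2)\sigma\le C\sigma^{Q_j}\delta_i^{1-Q_j}.$$
If $k=1$, then $\delta_1<s\delta_1^{1-p}$, and so $g_i(z)\le3s\delta_1^{1-p}\le Cs\,\delta_i^{1-Q_j}$. □

The upper operators of the model are
$$A_jz:=e_j\quad(1\le j\le m),\qquad A_{m+1}z:=z+e_{m+1}.\tag{4.4}$$

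**Lemma 4.2.** *Let $T:X\to X$ be nonexpansive with $\mathrm{Fix}(T)=S$. Then $T$ and the operators* (4.4) *form an instance of Problem 1.1 with $\eta=1$ and solution $z^*$. Moreover, $\|z^*\|\le2$, $\|A_jz^*\|\le2$ for all $j$, and* (E$_1$)–(E$_m$) *hold with a constant depending only on $q$.*

*Proof.* Conditions (A2) and (A3) and the norm bounds are immediate. For $j\le m$ we have $t_j\ge0$ on $S$ and $t_j=0$ at $z^*$. By induction,
$$S_j=\{z\in S:\ t_1=\dots=t_j=0\}.$$
For $z\in S_m$,
$$0\ge g_i(z)\ge h_i(z)-\delta_i=\sum_{l<i}b_l(b_l-\xi_l)-t_{m+1}.$$
Letting $i\to\infty$, we obtain $\langle A_{m+1}z^*,z-z^*\rangle=\langle b,\xi-b\rangle+t_{m+1}\ge0$. Thus $z^*$ is the solution.

Now let $1\le j\le m$ and $z\in S_{j-1}\cap\mathbb B$. Put $s:=t_j=\langle A_jz,z-z^*\rangle\in[0,1]$. The point $z-se_j$ lies in $K$, and $g_i(z-se_j)\le s\delta_i^{1-Q_j}$ for all $i$. We apply Lemma 4.1 with the index $j+1$ and $p=Q_j$. It gives $z-se_j+s'e_{j+1}\in S_j$ with $0\le s'\le Cs^{1/q_j}$. Hence $d(z,S_j)\le Cs^{1/q_j}$, which is (E$_j$). □

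Let $\Pi_n$ be the orthogonal projection of $X$ that replaces the coordinates $\xi_l$, $l>n$, by zero. We say that $T:X\to X$ has the *chain property* if, for all $n\ge1$ and $z\in X$,
$$|\xi_l|\le\tau_l\ \ \forall l\ge n\quad\Longrightarrow\quad(I-T)z=(I-T)\Pi_nz\in\Pi_nX.\tag{4.5}$$

**Lemma 4.3.** *Let $\kappa=Q$. There is a nonexpansive $T:X\to X$ with $\mathrm{Fix}(T)=S$ that has the chain property and satisfies* (E$_0$) *with a constant depending only on $q$. If $q_0=2$, then $T$ is a retraction onto $S$.*

*Proof.* (I) *Construction.* Put $\omega_i:=0$ if $q_0=2$, and $\omega_i:=\delta_i^{1-Q/2}$ if $q_0>2$. In $X\times\mathbb R$, with points $(z,s)$, consider the half-spaces
$$E_i:=\{h_i(z)-\omega_is\le(\delta_i/b_i)\xi_i\},\qquad E_i':=\{h_i(z)-\omega_is\le\delta_i\}.$$
Their intersection is $\{g_i(z)\le\omega_is\}$.

For a half-space $E$, the nonexpansive mapping $2P_E-I$ fixes the points of $E$ and reflects all other points into $E$. Starting from $(P_Kz,0)$, apply these mappings in the order $E_1,E_1',E_2,E_2',\dots$.

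All of them fix $(z^*,0)$, so the resulting sequence is bounded. All the inward normals have nonnegative coordinates, so the sequence is nondecreasing in every coordinate. It therefore converges in norm. Denote its limit by $(Tz,s(z))$.

The mapping $z\mapsto(Tz,s(z))$ is nonexpansive, as a pointwise limit of nonexpansive mappings. It sends each $z\in S$ to $(z,0)$. Increasing coordinates preserves membership in $K$ and in each half-space. Hence
$$Tz\in K,\qquad s(z)\ge0,\qquad g_i(Tz)\le\omega_is(z)\quad\forall i.\tag{4.6}$$

(II) *The error bound.* If $q_0=2$, then (4.6) gives $Tz\in S$. So $T$ is a retraction onto $S$, and $\|z-Tz\|\ge d(z,S)$ for all $z$.

Let $q_0>2$. Put $d:=d(z,S)$, $s:=s(z)$ and $\rho:=(2d\|z-Tz\|)^{1/2}$. Nonexpansiveness gives $\|Tz-P_Sz\|^2+s^2\le d^2$, and hence
$$\|z-Tz\|^2+s^2\le2\langle z-Tz,z-P_Sz\rangle\le\rho^2.$$
By (4.6) and Lemma 4.1 with $j=1$ and $p=Q/2$,
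$$d\le\|z-Tz\|+C\big(s+s^{2/q_0}\big)\le C\big(\rho+\rho^{2/q_0}\big).$$
In particular, $\mathrm{Fix}(T)=S$. For $z\in\mathbb B$ we have $\rho\le2$. Thus $d^{q_0}\le C\rho^2=2Cd\|z-Tz\|$, which is (E$_0$).

(III) *The chain property.* Suppose that $|\xi_l|\le\tau_l$ for all $l\ge n$. Neither $P_K$ nor the reflections with indices below $n$ change these coordinates.

Put $a:=\delta_n/b_n=\delta_n^{1-Q/2}$, and let $W$ be the norm of the gradient of the affine function $\varphi:=h_n-\omega_ns$. This function does not involve $\xi_n$. Its coefficient of $t_1$ equals $-a$ when $q_0=2$, and its coefficient of $s$ equals $-a$ when $q_0>2$. So $W\ge a$ in both cases.

Let $v$ be the value of $\varphi-a\xi_n$ just before the step for $E_n$. If $v\le0$, this step does nothing. If $v>0$, it lowers $\varphi$ by
$$\frac{2vW^2}{W^2+a^2}\ge v.$$
In either case, after this step $\varphi\le a\tau_n=b_n^2/2$. The current point then lies in $E_n'$.

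The sequence $\omega_i$ is nondecreasing and $s\ge0$. So (4.2) and (4.3) show that the current point satisfies, for all $l>n$,
$$g_l-\omega_ls\le\varphi-2b_n^2+b_l^2/2<0.$$
No later step moves it. The steps already performed give the same displacement for $z$ as for $\Pi_nz$, and they leave the coordinates $\xi_l$, $l>n$, unchanged. Since $\Pi_nz$ also satisfies the hypothesis of (4.5), the chain property follows. □

**Lemma 4.4.** *Let $\kappa=(Q+1)/2$. Define $F:=+\infty$ outside $K$ and*
$$F(z):=\sup_{i\ge1}\ \delta_i^{Q-1}\max\{g_i(z),0\},\qquad z\in K.$$
*Then $T:=\mathrm{prox}_F$ has $\mathrm{Fix}(T)=S$, has the chain property, and satisfies* (E$_0$) *with a constant depending only on $q$. Under the hypothesis of* (4.5), *the function $f$ of Proposition 2.1(d) satisfies $f(z)=f(\Pi_nz)$.*

*Proof.* The function $F$ is nonnegative, convex and lower semicontinuous, and it vanishes exactly on $S$. Hence $\mathrm{Fix}(T)=S$.

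(I) *The error bound.* Let $z\in\mathbb B$. Put $d:=d(z,S)$, $s:=F(Tz)$ and $\rho:=(d\|z-Tz\|)^{1/2}\le2$. Since $z-Tz\in\partial F(Tz)$,
$$s\le\langle z-Tz,Tz-P_Sz\rangle\le\rho^2-\|z-Tz\|^2.$$
Also $Tz\in K$ and $g_i(Tz)\le s\delta_i^{1-Q}$ for all $i$. Lemma 4.1 with $j=1$ and $p=Q$ gives
$$d\le\|z-Tz\|+C\big(s+s^{1/q_0}\big)\le C\rho^{2/q_0}.$$
This is (E$_0$).

(II) *The chain property.* Suppose that $|\xi_l|\le\tau_l$ for all $l\ge n$. Define $F_n$ like $F$, with the supremum restricted to $i\le n$, and let $y=(\xi',t'):=\mathrm{prox}_{F_n}z$.

The coordinates with index $l>n$ enter $F_n$ only through the constraints $\xi_l\ge-b_l$. Thus $\xi_l'=\xi_l$ for $l>n$, and both $z-y$ and $F_n(y)$ depend only on $\Pi_nz$.

Among $g_1,\dots,g_n$, only $g_n$ involves the $n$th coordinate. On $K$, the function $F_n$ is therefore Lipschitzian in that coordinate with constant $\delta_n^Q/b_n$. Minimality of $y$ gives $\xi_n'\le\xi_n+\delta_n^Q/b_n$. Since $b_n^4=\delta_n^{Q+1}$, we obtain
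$$g_n(y)\ge h_n(y)-\frac{\delta_n}{b_n}\xi_n'\ge h_n(y)-\frac32b_n^2.$$
For $l>n$, (4.2) and (4.3) now give
$$g_l(y)\le h_n(y)-2b_n^2+b_l^2/2\le g_n(y).$$
As $\delta_l<\delta_n$, it follows that $F(y)=F_n(y)$. Since $F\ge F_n$ everywhere, $y$ also minimizes $F+\frac12\|\cdot-z\|^2$. Hence $Tz=y$ and $f(z)=F_n(y)+\frac12\|z-y\|^2$. The same argument applies to $\Pi_nz$, which proves both assertions. □

We can now prove Theorem 1.1(b), with some additional information.

**Theorem 4.1.** *There are $r_0,c>0$, depending only on $q$, with the following property. Let $H$ be separable and of infinite dimension, let a method be given, and let $\varepsilon\in(0,1)$.*

(a) *There is a problem in $\mathcal P(q,r_0,1,2)$ on which, with probability at least $1-\varepsilon$,*
$$\|\hat x_n-x^*\|\ge c\,n^{-1/(2(Q-1))},\qquad\forall n\ge1.$$
*If $q_0=2$, its mapping $T$ is a nonexpansive retraction.*

(b) *There is a problem in $\mathcal P_\nabla(q,r_0,1,2)$ on which, with probability at least $1-\varepsilon$,*
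$$\|\hat x_n-x^*\|\ge c\,n^{-1/(Q-1)},\qquad\forall n\ge1.$$
*Its mapping $T$ is a proximity operator.*

*In both cases $A_1,\dots,A_m$ are constant, $A_{m+1}$ is a translate of the identity, and these operators do not depend on the method.*

*Proof.* Let $T$ be the model mapping of Lemma 4.3 for (a), and that of Lemma 4.4 for (b).

(I) *Placing the model in $H$.* Fix an orthonormal system $\bar e_1,\dots,\bar e_{m+1},u_1,u_2,\dots$ in $H$. For a subsequence $v_i=u_{k_i}$, to be chosen below, define the linear isometry
$$J:X\to H,\qquad J(\xi,t):=\sum_i\xi_iv_i+\sum_jt_j\bar e_j.$$
On $H$ consider the operators
$$T^J:=I-J(I-T)J^*,\qquad A_jx:=\bar e_j\quad(j\le m),\qquad A_{m+1}x:=x+\bar e_{m+1}.$$
With respect to $H=JX\oplus(JX)^\perp$, the mapping $T^J$ is the direct sum of a copy of $T$ and the identity. The solution sets below the top level are $JS_j\oplus(JX)^\perp$, and the solution is $x^*=Jz^*=\sum_ib_iv_i$.

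By Lemmas 4.2–4.4, this problem belongs to the required class for some $r_0=r_0(q)$, whichever subsequence is chosen. If $T$ is a retraction, so is $T^J$. In case (b), $T^J=\mathrm{prox}_{F\circ J^*}$ and $I-T^J=\nabla(f\circ J^*)$.

(II) *Choosing the subsequence.* Put $J_n:=J\Pi_n$. Among the vectors $v_i$, this operator depends only on $v_1,\dots,v_n$. We consider a simulated run of the method in which a query $x$ in round $n$ receives
$$x-J_n(I-T)J_n^*x\tag{4.7}$$
in place of $T^Jx$, and, in case (b), $f(J_n^*x)$ in place of $f(J^*x)$. The values $A_jx$ are given correctly.

Suppose that $v_1,\dots,v_{n-1}$ have been chosen. They determine, as functions of the seed, the simulated queries of rounds $1,\dots,n$ and the simulated outputs of rounds $1,\dots,n-1$. Let $Y_n$ be this finite random set of points. For each seed, Bessel's inequality gives
$$\max_{x\in Y_n}|\langle u_k,x\rangle|\to0\qquad(k\to\infty).$$
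Pointwise convergence implies convergence in probability. So we can choose a nonrandom index $k_n$, larger than the preceding ones, such that $v_n:=u_{k_n}$ satisfies
$$\mathbb P\Big(\max_{x\in Y_n}|\langle v_n,x\rangle|>\tau_n\Big)\le\varepsilon2^{-n}.$$
This defines $J$, and hence one nonrandom problem.

(III) *The error.* With probability at least $1-\varepsilon$, none of these exceptional events occurs. Fix a seed for which this is the case.

The sets $Y_n$ increase with $n$. So every simulated query $x$ of round $n$ satisfies $|\langle v_l,x\rangle|\le\tau_l$ for all $l\ge n$. The chain property, applied to $J^*x$, shows that (4.7) equals $T^Jx$. In case (b) the simulated function value is correct as well. By induction on the rounds, the actual run coincides with the simulated one.

The output $\hat x_n$ belongs to $Y_l$ for every $l>n$. By (4.1),
$$\|\hat x_n-x^*\|^2\ge\sum_{l>n}(b_l-\tau_l)^2\ge\frac14\sum_{l>n}b_l^2\ge c\,n^{-1/(\kappa-1)}.$$
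Finally, $\kappa-1=Q-1$ in case (a), and $\kappa-1=(Q-1)/2$ in case (b). □

The classes grow when $r$ or $\eta$ decreases and when $D$ increases. This completes the proof of Theorem 1.1. We finish with two consequences for the problem studied in [5].

**Corollary 4.1.** *Consider the THVI, that is, Problem 1.1 with $m=1$, under the linear error bounds* (1.1) *and* (2.1).

(a) *Algorithm 3.1 with $q=(2,2)$ satisfies $\|x_n-x^*\|=O(n^{-1/6})$.*

(b) *Let $H$ be separable and of infinite dimension. For every method and every $\varepsilon\in(0,1)$, there is such a problem on which, with probability at least $1-\varepsilon$, $\|\hat x_n-x^*\|\ge c\,n^{-1/6}$ for all $n\ge1$. Here $T$ is a nonexpansive retraction,* (1.1) *holds with $r=1$, and $c$ and $r'$ are absolute positive constants.*

*Proof.* Part (a) follows from Proposition 2.2(a) and Theorem 3.1.

For (b), take the problem of Theorem 4.1(a) with $q=(2,2)$. Only (2.1) remains to be checked. Let $x\in S_0\cap\mathbb B$ and $y:=P_{S_0}(x-\bar e_1)$. The mapping $P_{S_0}(\cdot-\bar e_1)$ is nonexpansive and fixes $x^*$, so $y\in\mathbb B$. By (E$_1$) and the projection inequality,
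$$r_0\,d(y,S_1)^2\le\langle\bar e_1,y-x^*\rangle=\langle\bar e_1,y-P_{S_1}y\rangle\le\langle x-y,y-P_{S_1}y\rangle\le\|x-y\|\,d(y,S_1).$$
Hence $d(x,S_1)\le(1+1/r_0)\|x-y\|$. □

**Corollary 4.2.** *Let $H$ be separable and of infinite dimension. For every deterministic method and every $s>0$, there is a THVI satisfying* (1.1) *with $r=1$ on which $\inf_{n\ge1}n^s\|\hat x_n-x^*\|>0$.*

*Proof.* Apply Theorem 4.1(a) with $m=1$, $q_0=2$ and $q_1$ so large that $1/(4q_1-2)\le s$. □

**Remark 4.1.** If $T$ is a metric projection, then $I-T$ is a gradient, and Theorem 3.2 gives the error $O(n^{-1/3})$ under the hypotheses of Corollary 4.1. For a nonexpansive retraction, no method can guarantee an order better than $n^{-1/6}$. Replacing the projection by a nonexpansive mapping therefore lowers the attainable exponent, even when one evaluation of that mapping returns an exactly feasible point.

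**Remark 4.2.** Theorem 4.1 uses infinitely many orthogonal directions and makes no assertion about a space of fixed finite dimension. The two algorithms use $q$ and $\eta$, but not $r$ or $D$. We have not determined the optimal dependence of the constants on $r$, $\eta$ and $D$.

## References

[1] H.H. Bauschke, P.L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed., Springer, Cham, 2017.

[2] R.I. Boţ, E. Chenchene, E.R. Csetnek, D.A. Hulett, *Fast diagonal methods for hierarchical variational inequalities*, arXiv:2612.45819.

[3] A. Cabot, *Proximal point algorithm controlled by a slowly vanishing term: Applications to hierarchical minimization*, SIAM J. Optim., **15**(2005), 555–572.

[4] Y. Carmon, J.C. Duchi, O. Hinder, A. Sidford, *Lower bounds for finding stationary points I*, Math. Program., **184**(2020), 71–120.

[5] L.-C. Ceng, Q.H. Ansari, A. Petruşel, J.-C. Yao, *Approximation methods for triple hierarchical variational inequalities (I)*, Fixed Point Theory, **16**(2015), 67–90.

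[6] P. Chen, X. Shi, R. Jiang, J. Wang, *Penalty-based methods for simple bilevel optimization under Hölderian error bounds*, arXiv:2402.02155.

[7] Y. Chen, G. Lan, Y. Ouyang, *Accelerated schemes for a class of variational inequalities*, Math. Program., **165**(2017), 113–149.

[8] C. Guzmán, A. Nemirovski, *On lower complexity bounds for large-scale smooth convex optimization*, J. Complexity, **31**(2015), 1–14.

[9] H. Iiduka, *Strong convergence for an iterative method for the triple-hierarchical constrained optimization problem*, Nonlinear Anal., **71**(2009), e1292–e1297.

[10] H. Iiduka, *Iterative algorithm for solving triple-hierarchical constrained optimization problem*, J. Optim. Theory Appl., **148**(2011), 580–592.

[11] T.S. Motzkin, I.J. Schoenberg, *The relaxation method for linear inequalities*, Canad. J. Math., **6**(1954), 393–404.

[12] A.S. Nemirovsky, D.B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York, 1983.

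[13] Yu. Nesterov, *A method of solving a convex programming problem with convergence rate $O(1/k^2)$*, Soviet Math. Dokl., **27**(1983), 372–376.

[14] S. Samadi, F. Yousefian, *Improved guarantees for optimal Nash equilibrium seeking and bilevel variational inequalities*, arXiv:2307.12511.

[15] A. Shafiei, V. Kungurtsev, J. Marecek, *Trilevel and multilevel optimization using monotone operator theory*, arXiv:2105.09407, corrected version.

[16] B. Woodworth, N. Srebro, *Tight complexity bounds for optimizing composite objectives*, Advances in Neural Information Processing Systems, **29**(2016).

[17] I. Yamada, *The hybrid steepest descent method for the variational inequality problem over the intersection of fixed point sets of nonexpansive mappings*, in: Inherently Parallel Algorithms in Feasibility and Optimization and their Applications (D. Butnariu, Y. Censor, S. Reich, eds.), Elsevier, Amsterdam, 2001, 473–504.

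[18] H. Zhang, L. Chen, J. Xu, J. Zhang, *Functionally constrained algorithm solves convex simple bilevel problems*, arXiv:2409.06530.
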